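# The Label Complexity of Proper Agnostic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many labels are needed to find a classifier *inside* a class of VC dimension $d$ with excess risk $\varepsilon$, when unlabeled examples are free and the best risk in the class is at most $\beta$. For an active learner with failure probability $\delta$, the worst-case answer is

$$\Theta\!\left(\frac{d\log(1/\beta)}{\varepsilon\log(1+\varepsilon/\beta^2)}+\Big(\frac{\beta^2}{\varepsilon^2}+\frac1\varepsilon\Big)\log\frac1\delta\right),$$

whenever $d$ exceeds an absolute constant and $\beta$, $\varepsilon/\beta$ and $\delta$ are below one. As $\varepsilon\to0$, this is larger than the optimal improper rate by a factor $\log(1/\beta)$, so no proper learner matches the recent bound of Hanneke. For passive learners the outcome is the opposite: unlabeled data removes the known logarithmic gap between proper and improper learning.

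## 1 Introduction

A classifier is often useful only if it has a prescribed form, such as a short rule, a small model or a consistent ranking. A learner that always returns a member of the prescribed class $\mathcal H$ is called *proper*. Labels are usually the scarce resource and unlabeled examples are plentiful, so it is natural to ask how many extra labels properness costs.

The optimal rates without this constraint have been found only recently. Let $\mathcal H$ have VC dimension $d$, let its best risk be at most $\beta$, and let $\varepsilon$ be the target excess risk. Supervised learning takes $\Theta(d\beta/\varepsilon^2)$ examples [15, 20]. Hanneke [14] showed that active learning takes $O(d\beta^2/\varepsilon^2)+\widetilde O(d/\varepsilon)$ labels, and that the first term is optimal. All of these learners are improper, which leaves two questions.

- **(Q1)** Proper supervised learners need $\log(1/\beta)$ times more examples [15]. Must the extra examples be labeled?
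- **(Q2)** The general bounds for proper active learners contain a disagreement coefficient, and in the worst case they are no better than passive learning. Can a proper learner attain Hanneke's rate? This is left open in [14].

We answer both.

**Passive learning.** The extra examples need no labels. A proper learner attains the optimal improper label count, while its total number of examples stays at the proper supervised rate. It makes $O(\log(1/\beta))$ calls to weighted empirical risk minimization.

**Active learning.** A proper learner cannot attain Hanneke's rate, even when it knows the marginal distribution. However, its leading term is larger only by a factor $\log(1/\beta)$. We prove matching upper and lower bounds of order

$$\Psi:=\frac{d\log(1/\beta)}{\varepsilon\log(1+\varepsilon/\beta^2)}+\Big(\frac{\beta^2}{\varepsilon^2}+\frac1\varepsilon\Big)\log\frac1\delta. \tag{1}$$

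The table gives the worst-case label complexities for $\varepsilon\le\beta^3$ and constant $\delta$.

| Access to data | Improper | Proper |
|---|---|---|
| Labeled sample only | $d\beta/\varepsilon^2$ [15, 20] | $d\beta\log(1/\beta)/\varepsilon^2$ [15] |
| Passive, with unlabeled data | $d\beta/\varepsilon^2$ [11, 20] | $d\beta/\varepsilon^2$ (**Theorem 1**) |
| Active | $d\beta^2/\varepsilon^2$ [7, 14] | $d\beta^2\log(1/\beta)/\varepsilon^2$ (**Theorems 2 and 3**) |

## 2 Preliminaries

Let $P$ be a distribution on $\mathcal X\times\{0,1\}$. Write $L(h)=P(h(X)\ne Y)$ and $L^\star=\inf_{h\in\mathcal H}L(h)$, where $\mathcal H$ has VC dimension at most $d\ge1$. We make the usual measurability assumptions. Logarithms are natural, and $C,c$ denote positive absolute constants that may change between appearances.

The learner is given $\beta,\varepsilon,\delta$ and the points $X_1,\dots,X_N$ of an i.i.d. *pool* $(X_i,Y_i)_{i\le N}$. A *passive* learner sees the first $n$ labels. An *active* learner chooses at most $n$ labels adaptively. The learner *succeeds* if, for every $P$ with $L^\star\le\beta$, its output has risk at most $L^\star+\varepsilon$ with probability at least $1-\delta$.

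Let $Q(d,\beta,\varepsilon,\delta)$ be the least $n$ such that every class of VC dimension at most $d$ has a successful proper active learner using $n$ labels and a pool of any size. The theorems assume $0<\varepsilon\le\beta\le1/2$ and $0<\delta\le1/2$. Since $\beta$ is only an upper bound, the choice $\beta=\varepsilon$ covers all smaller noise levels.

Our learners use a pool of size proportional to

$$N_0:=\frac{\beta\,(d\log(1/\beta)+\log(1/\delta))}{\varepsilon^2}.$$

At this size it is enough to minimize the empirical risk $L_N$ of the fully labeled pool approximately.

**Lemma 1.** *Suppose $L^\star\le\beta$ and $N\ge CN_0$. With probability at least $1-\delta$, we have $\min_{\mathcal H}L_N\le2\beta$, and every $h\in\mathcal H$ with $L_N(h)\le\min_{\mathcal H}L_N+\varepsilon/2$ has $L(h)\le L^\star+\varepsilon$.*

We therefore state our algorithms in the *known-marginal model*. In this model the domain is finite, its marginal $\mu$ is known, and a query at $x$ returns an independent draw of $Y$ given $X=x$. The pool is an instance, with domain $\{1,\dots,N\}$, uniform marginal and deterministic labels.

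Fix a classifier $f$, which we call the *pilot*. Define its disagreement sets and its measure of mistakes by

$$A_h=\{x:h(x)\ne f(x)\},\qquad \nu(A)=P(X\in A,\ Y\ne f(X)).$$

The sets $A_h$ have VC dimension at most $d$. On $A_h$ exactly one of $h$ and $f$ is wrong, so

$$L(h)-L(f)=\mu(A_h)-2\nu(A_h). \tag{2}$$

The first term is known. Labels are needed only for $\nu$, whose total mass is $L(f)$.

### 2.1 Passive learning: overview

Empirical risk minimization compares error sets of mass about $\beta$ that may be scattered over the whole domain. This is the source of its factor $\log(1/\beta)$. In (2), that difficulty is confined to $\mu(A_h)$, which unlabeled data handles. The labels are used only inside one fixed event, $\{Y\neq f(X)\}$, where the ordinary VC bound applies with no logarithm. Repeating the step also produces the pilot.

### 2.2 Active learning: overview

Suppose that $\nu$ and all candidate sets have mass $O(\beta)$. Take any distribution over the candidates, and query each point in proportion to the probability that a random candidate contains it. The importance-weighted estimates of $\nu(A_h)$ then have *average* second moment $O(\beta^2)$, whatever the geometry of the class. Exponential weights turn this average into a guarantee for a single hypothesis.

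The lower bound plants a slightly noisier set in a random class. The class is small enough to have VC dimension $d$. It is also large enough to imitate a product distribution, under which past answers say little about where to query next.

### 2.3 Related work

Hanneke, Larsen and Zhivotovskiy [15] proved the lower bound for proper supervised learners. They also gave an improper learner that is optimal except at very small noise, and Mathiasen, Qian and Zhivotovskiy [20] obtained the optimal improper rate at every noise level. Our hard instances share one feature with those of [15]: every hypothesis must err on a set of mass about $\beta$. Their instances hide the best hypothesis in the marginal, whereas ours have a fixed uniform marginal. Asilis et al. [4] study proper learning with a known marginal, chiefly in the realizable case.

The general theory of agnostic active learning begins with Balcan, Beygelzimer and Langford [6]. Disagreement-based methods and their refinements [13, 21] have leading term $d\beta^2/\varepsilon^2$ multiplied by logarithms and by a coefficient that can be of order $1/\beta$. Ailon, Begleiter and Ezra [1] estimate risk differences from a pivot hypothesis, and avoid this coefficient for rankings and clusterings. Hanneke [14] removed it for every class, using an improper learner. The lower bounds of order $\beta^2\log(1/\delta)/\varepsilon^2$ and $d\beta^2/\varepsilon^2$ are from [18] and [7].

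The estimator based on (2) is not new. It is the zero-one case of the rectified loss of prediction-powered inference [2, 3] and of doubly robust self-training [22]. Zrnic and Candès [23] combine it with nonuniform label sampling. Our use of exponential weights, importance weights and a variance bonus follows Exp4 and Exp4.P [5, 8]. Sampling distributions that control all variances at once appear in [12, 17]. What we add is the class-independent second-moment bound (3), the minimax rates that follow from it, and the matching lower bound.

## 3 Passive learning with unlabeled data

The basic step is $\mathrm{Refit}(f,b,r,\delta)$. It queries $n=\lceil Cb(d+\log(1/\delta))/r^2\rceil$ independent points drawn from $\mu$. It then returns a minimizer over $\mathcal H$ of

$$\widehat\Delta_f(h)=\mu(A_h)-\frac2n\sum_{i=1}^n\mathbf 1\{Y_i\ne f(X_i),\ X_i\in A_h\}.$$

This is one weighted empirical risk minimization, since a negative weight amounts to a flipped label.

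**Proposition 1.** *If $L(f)\le b$ and $0<r\le b$, then with probability at least $1-\delta$ the output of $\mathrm{Refit}(f,b,r,\delta)$ has risk at most $L^\star+r$.*

> **Algorithm 1: proper passive learning**
>
> 1. Set $J=\lceil\log_2(1/\beta)\rceil$ and $b_j=2^{J-j+1}\beta$. Choose any $f_0\in\mathcal H$.
> 2. For $j=1,\dots,J$, set $f_j=\mathrm{Refit}(f_{j-1},\,2b_j,\,b_j/2,\,2^{j-J-1}\delta)$.
> 3. Return $\mathrm{Refit}(f_J,2\beta,\varepsilon,\delta)$.

Running Algorithm 1 on the pool answers (Q1). All proofs are in Appendix A.

**Theorem 1.** *Every class of VC dimension at most $d$ has a successful proper passive learner that uses a pool of size $O(N_0)$ and*

$$O\!\left(\frac{\beta\,(d+\log(1/\delta))}{\varepsilon^2}\right)$$

*labels. It makes $O(\log(1/\beta))$ calls to weighted empirical risk minimization.*

For small $\beta$ and $\varepsilon/\beta$, neither count can be improved in its dependence on $d,\beta,\varepsilon$. The classical lower bound on labels [11] uses a fixed marginal, so unlabeled data does not affect it. The lower bound of [15] applies to the pool even when all of it is labeled.

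## 4 Active learning for finite classes

The active method is simplest for a finite family $\mathcal A$ of disagreement sets. In this section and the next, we assume that for some $b\in(0,1]$,

$$\nu(\mathcal X)\le b\qquad\text{and}\qquad\mu(A)\le b\quad\text{for all }A\in\mathcal A.$$

Steps 1 and 2 of Algorithm 1 will provide this with $b=O(\beta)$. By (2), minimizing the risk is the same as maximizing

$$u(A):=\nu(A)-\mu(A)/2.$$

Write $u^\star=\max_{A\in\mathcal A}u(A)$.

For a distribution $p$ on $\mathcal A$, define

$$c_p(x)=\sum_Ap(A)\mathbf 1_A(x),\qquad q_p(x)=\frac{c_p(x)}{2b}+1-\frac1{2b}\int c_p\,d\mu.$$

Since $\int c_p\,d\mu\le b$, the function $q_p$ is a probability density with respect to $\mu$, and $q_p\ge\max\{1/2,\ c_p/(2b)\}$.

If we draw $X$ from a density $q\ge1/2$ and query its label, then

$$Z(A)=\frac{\mathbf 1\{Y\ne f(X),\ X\in A\}}{q(X)}\in[0,2]$$

has mean $\nu(A)$ and second moment $V(q,A):=\int_Aq^{-1}d\nu$. Both of our active algorithms rest on the inequality

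$$\sum_Ap(A)\,V(q_p,A)=\int\frac{c_p}{q_p}\,d\nu\le2b\,\nu(\mathcal X)\le2b^2. \tag{3}$$

One factor of $b$ comes from the size of the candidates. The other comes from (2), which lets only the pilot's mistakes contribute.

> **Algorithm 2: proper active learning for a family of size $S$**
>
> 1. Set $\lambda=\frac1{16}\log(1+\varepsilon/b^2)$, $\lambda'=\min\{\lambda,1/4\}$, $\phi(z)=\min\{z,\lambda z^2\}$, and
> $$n=\left\lceil\frac{\log(3S/\delta)}{\lambda\varepsilon}+\frac{\log(3/\delta)}{\lambda'\varepsilon}\right\rceil.$$
> 2. Set $T_0(A)=\Phi_0(A)=0$ for all $A$.
> 3. For $t=1,\dots,n$, let $p_t(A)\propto\exp\{\lambda(T_{t-1}(A)+3\Phi_{t-1}(A))\}$. Query a point drawn from $q_{p_t}$, form the estimates $Z_t(A)$, and set
> $$T_t(A)=T_{t-1}(A)+Z_t(A)-\mu(A)/2,\qquad\Phi_t(A)=\Phi_{t-1}(A)+\phi(Z_t(A)).$$
> 4. Return a maximizer $\widehat A$ of $T_n+\Phi_n$.

The quantity $\Phi_n$ acts as a confidence width. It has a larger coefficient in the sampling rule than in the selection rule, which forces the width of the selected set to be small.

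**Proposition 2.** *For $0<\varepsilon\le b$, Algorithm 2 returns $\widehat A$ with $u(\widehat A)\ge u^\star-6\varepsilon$ with probability at least $1-\delta$. Its number of queries is*

$$O\!\left(\frac{\log S}{\varepsilon\log(1+\varepsilon/b^2)}+\Big(\frac{b^2}{\varepsilon^2}+\frac1\varepsilon\Big)\log\frac1\delta\right).$$

## 5 Active learning for general VC classes

A family of VC dimension $d$ has an $r$-net of size at most $(30/r)^d$ in the distance $\mu(A\triangle A')$ (Lemma 2). When $\varepsilon\ge b^2$, we run Algorithm 2 on an $\varepsilon$-net. For much smaller $\varepsilon$, this would cost $\log(1/\varepsilon)$ in place of $\log(1/b)$. In that range we first learn one sampling density that is good for every set.

> **Algorithm 3: proper active learning at high accuracy**
>
> 1. Take a $b^2$-net $\mathcal A'\subseteq\mathcal A$ of size $S\le(30/b^2)^d$. Set $m=\lceil\log(3S/\delta)/b^2\rceil$.
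> 2. For $t=1,\dots,m$, let $p_t(A)\propto\exp\{\sum_{s<t}G_s(A)\}$ on $\mathcal A'$. Query a point $X_t\sim\mu$ and set
> $$G_t(A)=\frac{\mathbf 1\{Y_t\ne f(X_t),\ X_t\in A\}}{2q_{p_t}(X_t)}.$$
> 3. Query $n=\lceil Cb^2(d\log(e/b)+\log(1/\delta))/\varepsilon^2\rceil$ independent points drawn from $\bar q=\frac1m\sum_tq_{p_t}$, and form the estimates $Z_i(A)$.
> 4. Return a maximizer $\widehat A$ of $\frac1n\sum_iZ_i(A)-\mu(A)/2$ over all of $\mathcal A$.

**Proposition 3.** *Suppose $\mathcal A$ has VC dimension at most $d$ and $0<\varepsilon\le b^2$. Algorithm 3 returns $\widehat A$ with $u(\widehat A)\ge u^\star-2\varepsilon$ with probability at least $1-\delta$. It makes $O(b^2(d\log(e/b)+\log(1/\delta))/\varepsilon^2)$ queries.*

The two algorithms together cover every accuracy.

**Theorem 2.** *Every class of VC dimension at most $d$ has a successful proper active learner that uses $O(\Psi)$ labels and a pool of size $O(N_0)$.*

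This is a statement about labels only. The learner enumerates a net, and we do not claim that it is computationally efficient.

**Example 1 (High accuracy).** If $\varepsilon\le\beta^2$, then $\Psi\asymp\beta N_0$. The learner labels only an $O(\beta)$ fraction of the sample that a proper supervised learner needs.

**Example 2 (Moderate accuracy).** If $\varepsilon=\beta^a$ for a fixed $a\in[1,2)$, then $\Psi\asymp(d+\log(1/\delta))/\varepsilon$, with constants depending on $a$. This is the rate of noiseless passive learning, although the noise may be polynomially larger than $\varepsilon$.

## 6 A matching lower bound

**Theorem 3.** *There are absolute constants $d_0$ and $c>0$ such that*

$$Q(d,\beta,\varepsilon,\delta)=\Theta(\Psi)$$

*for all $d\ge d_0$, $\beta\le c$, $\varepsilon\le c\beta$ and $\delta\le c$. The lower bound holds even in the known-marginal model.*

For $\varepsilon\le\beta^3$ and constant $\delta$, the improper bound of [14] is $O(d\beta^2/\varepsilon^2)$. Theorem 3 gives $\Theta(d\beta^2\log(1/\beta)/\varepsilon^2)$ for proper learners, which answers (Q2).

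The construction explains the form of (1). There are $(1/\beta)^{\Theta(d)}$ hypotheses, each the indicator of a set of mass about $\beta$. Labels equal one at a background rate of about $\beta$, and on one planted set this rate is raised by about $\varepsilon/\beta$. A proper learner must identify the planted set, which takes about $d\log(1/\beta)$ nats of information.

A query inside the planted set yields $O((\varepsilon/\beta)\log(1+\varepsilon/\beta^2))$ nats. The main step of the proof shows that, until a constant fraction of the information has been collected, an adaptive query lands in the planted set with probability only $O(\beta)$.

## A Proofs

### A.1 Standard tools and proof of Lemma 1

**Lemma 2 (Haussler [16]).** *Let $\mathcal A$ have VC dimension at most $d$, let $\mu$ be a probability measure, and let $0<r\le1$. Then $\mathcal A$ contains an $r$-net for the distance $\mu(A\triangle A')$ of size at most $e(d+1)(2e/r)^d\le(30/r)^d$.*

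**Lemma 3.** *Let $\mathcal A$ have VC dimension at most $d$, and let $g(x,y)\in[0,1]$. Suppose $\mathbb E[g^2\mathbf 1_A]\le\sigma^2\le1$ for all $A\in\mathcal A$. Put $D=d\log(e/\sigma)+\log(1/\delta)$. With probability at least $1-\delta$, the empirical mean $\mathbb E_n$ of $n$ independent draws satisfies*

$$\sup_{A\in\mathcal A}\big|\mathbb E_n[g\mathbf 1_A]-\mathbb E[g\mathbf 1_A]\big|\le C\big(\sigma\sqrt{D/n}+D/n\big).$$

*Proof.* By Lemma 2, the functions $g\mathbf 1_A$ have $L_2$ covering numbers at most $(6/r)^{2d}$ under every probability measure. Set $D'=d\log(e/\sigma)$. The maximal inequality for such classes [10, Corollary 5.1], with envelope $1$, bounds the expected supremum by $C(\sigma\sqrt{D'/n}+D'/n)$. By Bousquet's inequality [9], with probability at least $1-\delta$ the supremum is at most twice its expectation plus $C(\sigma\sqrt{\log(1/\delta)/n}+\log(1/\delta)/n)$. ∎

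*Proof of Lemma 1.* The relative approximation theorem of [19] states that if $N\ge C(d\log(1/\beta)+\log(1/\delta))/(\alpha^2\beta)$, then with probability at least $1-\delta$,

$$|L_N(h)-L(h)|\le\alpha\,(L_N(h)+L(h)+\beta)\qquad\text{for all }h\in\mathcal H.$$

Take $\alpha=\varepsilon/(40\beta)\le1/40$. If either $L(h)$ or $L_N(h)$ is at most $7\beta/4$, then both are at most $2\beta$, and so they differ by at most $\varepsilon/8$.

Applying this to a hypothesis of risk at most $L^\star+\varepsilon/8$ gives $\min L_N\le L^\star+\varepsilon/4\le2\beta$. Any $h$ with $L_N(h)\le\min L_N+\varepsilon/2$ then has $L_N(h)\le L^\star+3\varepsilon/4\le7\beta/4$. Hence $L(h)\le L^\star+\varepsilon$. ∎

### A.2 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Let $\ell=L(f)$ and $D=d+\log(1/\delta)$. If $\ell=0$ the estimate is exact, so assume $\ell>0$.

Let $k\sim\mathrm{Bin}(n,\ell)$ count the sampled mistakes of $f$. Given $k$, their locations are i.i.d. from $\bar\nu=\nu/\ell$. Write $\bar\nu_k$ for their empirical measure. For every set $A$,

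$$\Big|\frac kn\bar\nu_k(A)-\nu(A)\Big|\le\frac kn\,|\bar\nu_k(A)-\bar\nu(A)|+\Big|\frac kn-\ell\Big|,$$

where terms containing $\bar\nu_k$ are zero if $k=0$.

By Lemma 3 with $g=1$ and $\sigma=1$, with probability at least $1-\delta/2$ the first term on the right is at most $C(\sqrt{kD}+D)/n$ for all the sets $A_h$. By Bernstein's inequality, with probability at least $1-\delta/2$ the second is at most $C(\sqrt{bD/n}+D/n)$, and then $k\le C(nb+D)$. By (2), on both events,

$$\sup_{h\in\mathcal H}\big|\widehat\Delta_f(h)-(L(h)-L(f))\big|\le C\big(\sqrt{bD/n}+D/n\big).$$

Since $r\le b$, the choice of $n$ makes the right side at most $r/2$. A minimizer of $\widehat\Delta_f$ therefore has excess risk at most $r$. ∎

**Lemma 4 (The pilot).** *In the known-marginal model with $L^\star\le\beta\le1$, steps 1 and 2 of Algorithm 1 use $O((d+\log(1/\delta))/\beta)$ queries. With probability at least $1-\delta$, they give $L(f_J)\le2\beta$.*

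*Proof.* We have $L(f_0)\le1\le b_0$. Suppose $L(f_{j-1})\le b_{j-1}=2b_j$. Proposition 1 gives $L(f_j)\le\beta+b_j/2\le b_j$, except with probability $2^{j-J-1}\delta$. These probabilities sum to at most $\delta$, and $b_J=2\beta$. Writing $i=J-j+1$, the number of queries is at most

$$C\sum_{i\ge1}\frac{d+\log(1/\delta)+i}{2^i\beta}=O\!\left(\frac{d+\log(1/\delta)}\beta\right).\qquad∎$$

*Proof of Theorem 1.* Run Algorithm 1 on the pool with parameters $(2\beta,\varepsilon/2,\delta/3)$. Lemma 1, Lemma 4 and Proposition 1 give the risk guarantee and the label count $n$.

It remains to check that the learner is passive. Its query indices are uniform and independent of the data, so they can be drawn in advance. Since $n=O(N_0)$, we may take $N\ge n$. Permute the pool so that the drawn indices refer to examples among the first $n$. Given the indices, the permuted pool is still i.i.d., so the guarantee is unchanged. ∎

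### A.3 Proof of Proposition 2

Let $A^\star$ maximize $u$. We show that each of the following holds with probability at least $1-\delta/3$:

$$T_n(A)-\Phi_n(A)\le n\,u(A)+n\varepsilon\quad\text{for all }A, \tag{4}$$

$$T_n(A^\star)+\Phi_n(A^\star)\ge n\,u^\star-n\varepsilon, \tag{5}$$

$$T_n(A)+3\Phi_n(A)\le n\,u^\star+3n\varepsilon\quad\text{for all }A. \tag{6}$$

These suffice. By the selection rule, (5) also holds with $\widehat A$ on the left. Since $T_n-\Phi_n=2(T_n+\Phi_n)-(T_n+3\Phi_n)$, inequalities (5) and (6) give

$$T_n(\widehat A)-\Phi_n(\widehat A)\ge nu^\star-5n\varepsilon.$$

Then (4) gives $u(\widehat A)\ge u^\star-6\varepsilon$.

Below, $\mathbb E_t$ denotes expectation given the first $t-1$ rounds, so that $\mathbb E_tZ_t(A)=\nu(A)$.

*Proof of (4).* For $z\ge0$ we have $e^{\lambda(z-\phi(z))}\le1+\lambda z$. Indeed, if $\lambda z>1$ the left side equals $1$, and otherwise this is the inequality $e^{x-x^2}\le1+x$. It follows that

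$$\exp\{\lambda(T_t(A)-\Phi_t(A)-t\,u(A))\}$$

is a supermartingale starting at $1$. Markov's inequality and a union bound give (4), because $\log(3S/\delta)/\lambda\le n\varepsilon$.

*Proof of (5).* For $z\in[0,2]$ we have $\lambda'z\le1/2$ and $\phi(z)\ge\lambda'z^2$. The inequality $e^{-x-x^2}\le1-x$ on $[0,1/2]$ then gives $e^{-\lambda'(z+\phi(z))}\le1-\lambda'z$. Thus

$$\exp\{\lambda'(t\,u^\star-T_t(A^\star)-\Phi_t(A^\star))\}$$

is a supermartingale starting at $1$. Markov's inequality gives (5), because $\log(3/\delta)/\lambda'\le n\varepsilon$.

*Proof of (6).* For $z\in[0,2]$ put $y=\lambda(z+3\phi(z))$. Then $0\le y\le4\lambda z\le8\lambda$, so

$$e^y\le1+y+\tfrac12y^2e^{8\lambda}\le1+\lambda z+11\lambda^2e^{8\lambda}z^2.$$

Using $1+a+a'\le e^a(1+a')$ for $a,a'\ge0$, we obtain

$$\mathbb E_t\,e^{\lambda(Z_t(A)+3\phi(Z_t(A))-\mu(A)/2)}\le e^{\lambda u(A)}\big(1+11\lambda^2e^{8\lambda}V(q_{p_t},A)\big).$$

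Let $R_t=\sum_A\exp\{\lambda(T_t(A)+3\Phi_t(A))\}$. Averaging the last display over $p_t$ and applying (3) gives

$$\mathbb E_t[R_t/R_{t-1}]\le e^{\lambda u^\star}\big(1+22\lambda^2e^{8\lambda}b^2\big).$$

By the choice of $\lambda$,

$$\varepsilon/b^2=e^{16\lambda}-1=2e^{8\lambda}\sinh(8\lambda)\ge16\lambda e^{8\lambda}.$$

Hence $\mathbb E_t[R_t/R_{t-1}]\le e^{\lambda(u^\star+2\varepsilon)}$, and $\mathbb ER_n\le Se^{n\lambda(u^\star+2\varepsilon)}$. Markov's inequality for $R_n$ gives (6).

Finally, $1/\log(1+x)\le1+1/x$ implies that $1/\lambda$ and $1/\lambda'$ are both $O(1+b^2/\varepsilon)$. This gives the query count. ∎

### A.4 Proof of Proposition 3

In step 2 we have $G_t(A)\in[0,1]$ and $\mathbb E_tG_t(A)=V(q_{p_t},A)/2$.

Since $e^x\le1+2x$ on $[0,1]$, inequality (3) shows that $\sum_{A\in\mathcal A'}\exp\{\sum_{s\le t}G_s(A)\}$ grows in conditional expectation by a factor of at most $1+2b^2$ per round. So, with probability at least $1-\delta/3$,

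$$\sum_{t\le m}G_t(A)\le2mb^2+\log(3S/\delta)\le3mb^2\qquad\text{for all }A\in\mathcal A'.$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\{\sum_{s\le t}(V(q_{p_s},A)/4-G_s(A))\}$ is a supermartingale for each $A$. So, with probability at least $1-\delta/3$,

$$\frac14\sum_{t\le m}V(q_{p_t},A)\le\sum_{t\le m}G_t(A)+mb^2\qquad\text{for all }A\in\mathcal A'.$$

On both events, convexity of $q\mapsto1/q$ gives $V(\bar q,A)\le16b^2$ on $\mathcal A'$. Since $\bar q\ge1/2$, $\nu\le\mu$ and $\mathcal A'$ is a $b^2$-net, we get $V(\bar q,A)\le18b^2$ on all of $\mathcal A$.

Condition on such a $\bar q$. Apply Lemma 3 to the sample of step 3, with

$$g(x,y)=\frac{\mathbf 1\{y\ne f(x)\}}{2\bar q(x)},\qquad\sigma=\min\{1,3b\}.$$

Its hypothesis holds because $g\le1$ and $\mathbb E[g^2\mathbf 1_A]=V(\bar q,A)/4$. As $\varepsilon\le b^2$, the choice of $n$ gives

$$\sup_{A\in\mathcal A}\Big|\frac1n\sum_iZ_i(A)-\nu(A)\Big|\le\varepsilon$$

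with probability at least $1-\delta/3$. Hence $u(\widehat A)\ge u^\star-2\varepsilon$. Finally, $m=O(n)$ because $1/b^2\le b^2/\varepsilon^2$. ∎

### A.5 Proof of Theorem 2

We give failure probability $\delta/3$ to each of three stages.

First, by Lemma 1, it suffices to reach excess risk $\varepsilon/2$ on a pool whose best risk is at most $2\beta$. For the rest of the proof, all risks refer to the pool.

Second, Lemma 4 gives a pilot $f\in\mathcal H$ of risk at most $4\beta$, using $O((d+\log(1/\delta))/\beta)$ labels. This is $O(\Psi)$, since $\varepsilon\le\beta$ implies $\varepsilon\log(1+\varepsilon/\beta^2)\le2\beta\log(1/\beta)$. Set

$$b=\min\{6\beta,1\},\qquad\mathcal A=\{A_h:h\in\mathcal H,\ \mu(A_h)\le b\},\qquad r=\varepsilon/26.$$

A best hypothesis $h^\star$ satisfies $\mu(A_{h^\star})\le L(h^\star)+L(f)\le6\beta$, so $A_{h^\star}\in\mathcal A$. By (2), it suffices to maximize $u$ over $\mathcal A$ to within $\varepsilon/4$.

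Third, we distinguish two cases.

- Suppose $r\ge b^2$. Run Algorithm 2 with accuracy $r$ on an $r$-net of $\mathcal A$. Since $|u(A)-u(A')|\le\mu(A\triangle A')/2$, the total loss in $u$ is at most $6r+r/2=\varepsilon/4$. The net has $\log S\le d\log(30/b^2)=O(d\log(1/\beta))$. By concavity, $\log(1+r/b^2)\ge c\log(1+\varepsilon/\beta^2)$. So Proposition 2 bounds the number of labels by $O(\Psi)$.
- Suppose $r<b^2$. Run Algorithm 3 with accuracy $r$. The loss in $u$ is at most $2r$, and the number of labels is $O(\beta^2(d\log(1/\beta)+\log(1/\delta))/\varepsilon^2)$. This is $O(\Psi)$ because $\log(1+x)\le x$.

In either case we return an $h\in\mathcal H$ with $A_h=\widehat A$. ∎

### A.6 Proof of Theorem 3

The upper bound is Theorem 2. We prove the lower bound in the known-marginal model. A learner in that model can simulate any pool-based learner by drawing the pool itself and making one query for each requested label. Since $Q$ is a worst case over classes, we may treat the three terms of $\Psi$ separately. Steps 1–4 handle the first term, and Step 5 handles the other two.

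Set

$$K=\lceil60/\beta\rceil,\quad\rho=1/K,\quad\gamma=2K\varepsilon,\quad S=K^{\lfloor d/2\rfloor},\quad B=S^{1/8},$$

$$m=\lceil512K^2\log S\rceil,\qquad M=Km.$$

For $d_0$ large and $c$ small, we have $\rho+\gamma\le1/2$, $M\le S^{1/4}$ and $K\le S^{1/8}$. We may also assume that $S$ exceeds any fixed constant.

**Step 1: the class.** The domain is $[m]\times[K]$, with the uniform marginal. A *graph* is a subset containing exactly one point of each row $\{i\}\times[K]$. Let $U$ be the uniform distribution on graphs. We identify sets with their indicator vectors in $\mathbb R^M$.

**Lemma 5.** *There are graphs $A_1,\dots,A_S$ such that:*

1. *the family has VC dimension at most $d$;*
2. *any two of them differ in at least $m/2$ rows;*
3. *for every halfspace $F\subseteq\mathbb R^M$, we have $\frac1S\sum_j\mathbf 1\{A_j\in F\}\le U(F)+\frac1{KB}$.*

*Proof.* Draw the graphs independently from $U$.

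If $d+1$ points are shattered, then $d+1$ distinct members of the family each contain a prescribed $d$ of them. A random graph contains $d$ given points with probability at most $K^{-d}$. So the first property fails with probability at most $(MSK^{-d})^{d+1}\le1/4$.

Two random graphs agree in $\mathrm{Bin}(m,1/K)$ rows. By Hoeffding's inequality, the second property fails with probability at most $S^2e^{-m/8}\le1/4$.

Halfspaces in $\mathbb R^M$ have VC dimension $M+1$. By Lemma 3, with probability at least $3/4$ the deviation in the third property is at most

$$C\sqrt{M/S}\le CS^{-3/8}\le S^{-1/4}\le1/(KB).$$

All three properties therefore hold together with positive probability. ∎

Fix such a family, and let $\mathcal H=\{\mathbf 1_{A_1},\dots,\mathbf 1_{A_S}\}$.

**Step 2: the labels.** We use two distributions $\pi_0,\pi_1$ on $[0,1]$, with means $\rho$ and $\rho+\gamma$.

- *Case I: $\gamma\ge\rho/4$.* Let $\pi_0=\mathrm{Ber}(\rho)$ and $\pi_1=\mathrm{Ber}(\rho+\gamma)$.
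- *Case II: $\gamma<\rho/4$.* Both are supported on $\{\rho-2\gamma,\rho+2\gamma\}$. The larger value has probability $1/2$ under $\pi_0$ and $3/4$ under $\pi_1$.

In both cases the common support lies in an interval of length at most $4K\gamma$.

Draw $J$ uniformly from $[S]$. Independently for each point $x$, draw $\eta_x$ from $\pi_1$ if $x\in A_J$ and from $\pi_0$ otherwise. The learner faces the distribution with $P(Y=1\mid X=x)=\eta_x$.

We first check the noise level. We have $L(\mathbf 1_{A_J})\le\rho+\frac1M\sum_x\eta_x$, and the right side has mean at most $3\rho$. By Markov's inequality, $L^\star\le60\rho\le\beta$ with probability at least $19/20$.

Next we check that only the planted hypothesis is acceptable. All graphs have the same size, so for $j\ne J$,

$$L(\mathbf 1_{A_j})-L(\mathbf 1_{A_J})=\frac2M\Big(\sum_{x\in A_J\setminus A_j}\eta_x-\sum_{x\in A_j\setminus A_J}\eta_x\Big).$$

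Grouped by rows, the bracket is a sum of $k\ge m/2$ independent terms. Each has mean $\gamma$ and lies in an interval of length at most $8K\gamma$. By Hoeffding's inequality, the bracket exceeds $k\gamma/2$ except with probability $e^{-k/(128K^2)}\le S^{-2}$. So with probability at least $1-1/S$, every $j\ne J$ has excess risk greater than $\gamma/(2K)=\varepsilon$.

Consequently, the index $\widehat J$ returned by a successful proper learner with $\delta\le1/4$ satisfies

$$\mathbb P(\widehat J=J)\ge\frac34\Big(\frac{19}{20}-\frac1S\Big)\ge\frac12. \tag{7}$$

**Step 3: queries rarely hit the planted set.** Let the learner make at most $n$ queries. In Case I the labels are deterministic, so we may assume that it never repeats a point. We pad every run to exactly $n$ rounds with idle rounds, whose query belongs to no set.

Let $\mathcal F_t$ be generated by the learner's internal randomness and the first $t$ answers. The query $x_t$ is then $\mathcal F_{t-1}$-measurable. Let $\mathbb P_j$ be the law of the run given $J=j$, averaged over $\eta$. Let $\mathbb P_0$ be its law when every $\eta_x$ is drawn from $\pi_0$.

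If the first $t$ rounds produced $a$ ones and $a'$ zeros at $x$, define

$$w_{t,x}=\frac{\int\eta^a(1-\eta)^{a'}d\pi_1(\eta)}{\int\eta^a(1-\eta)^{a'}d\pi_0(\eta)},\qquad W_t(A)=\prod_{x\in A}w_{t,x}.$$

For any graph $A$, the quantity $W_t(A)$ is the likelihood ratio on $\mathcal F_t$ between planting $A$ and $\mathbb P_0$. In particular, $\mathbb E_0W_t(A)=1$.

In a non-idle round $t$,

$$w_{t-1,x}\ge1/2\ \text{ for all }x,\qquad w_{t-1,x_t}\le3/2. \tag{8}$$

In Case I, this holds because each weight is $1$, $1+\gamma/\rho$ or $(1-\rho-\gamma)/(1-\rho)$, and the new point $x_t$ has weight $1$. In Case II, it holds because $d\pi_1/d\pi_0\in\{1/2,3/2\}$.

The rows of a graph drawn from $U$ are independent. If $x_t$ lies in row $i$, then (8) gives

$$\mathbb E_{A\sim U}\big[W_{t-1}(A)\mathbf 1\{x_t\in A\}\big]=\frac{w_{t-1,x_t}}{\sum_{k\in[K]}w_{t-1,(i,k)}}\ \mathbb E_{A\sim U}W_{t-1}(A)\le\frac3K\,\mathbb E_{A\sim U}W_{t-1}(A).$$

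We now transfer this bound to the class. For any history and any $s>0$, the graphs with $x_t\in A$ and $W_{t-1}(A)>s$ are exactly those in the halfspace

$$\sum_x\mathbf 1_A(x)\log w_{t-1,x}+\Lambda\,(\mathbf 1_A(x_t)-1)>\log s,$$

provided $\Lambda$ is large enough. Apply the third property of Lemma 5 and integrate over $s\in(0,B)$. For every history, this yields

$$\frac1S\sum_j\min\{W_{t-1}(A_j),B\}\,\mathbf 1\{x_t\in A_j\}\le\frac3K\,\mathbb E_{A\sim U}W_{t-1}(A)+\frac1K. \tag{9}$$

Inequality (9) holds trivially in idle rounds.

Let $\tau_j$ be the first time at which $W_t(A_j)>B$, or $n$ if there is no such time. Let $n_j$ count the rounds $t\le\tau_j$ with $x_t\in A_j$. The event $\{\tau_j\ge t,\ x_t\in A_j\}$ belongs to $\mathcal F_{t-1}$, and on it $W_{t-1}(A_j)\le B$. Changing measure to $\mathbb P_0$ and applying (9) gives

$$\frac1S\sum_j\mathbb E_jn_j=\sum_{t=1}^n\mathbb E_0\Big[\frac1S\sum_jW_{t-1}(A_j)\,\mathbf 1\{\tau_j\ge t,\ x_t\in A_j\}\Big]\le\frac{4n}K. \tag{10}$$

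**Step 4: each hit carries little information.** The increment of $\log W_t(A_j)$ is zero unless $x_t\in A_j$. When $x_t\in A_j$, its conditional mean under $\mathbb P_j$ is the KL divergence between the conditional laws of the next answer under $\mathbb P_j$ and $\mathbb P_0$. This divergence is at most

$$\kappa:=80\gamma\log(1+\gamma/\rho),$$

as we check in the two cases.

- In Case I, it equals $\mathrm{kl}(\rho+\gamma\,\|\,\rho)\le(\rho+\gamma)\log(1+\gamma/\rho)\le5\gamma\log(1+\gamma/\rho)$.
- In Case II, both Bernoulli parameters lie in $[\rho-2\gamma,\rho+2\gamma]\subseteq[\rho/2,1/2]$. The bound $\mathrm{kl}(p\,\|\,q)\le(p-q)^2/(q(1-q))$ gives $64\gamma^2/\rho$. This is at most $\kappa$, because $\log(1+x)\ge4x/5$ for $0\le x\le1/4$.

Write $W^{(j)}=W_{\tau_j}(A_j)$, which is the likelihood ratio of the stopped run. Summing the increments gives $\mathbb E_j\log W^{(j)}\le\kappa\,\mathbb E_jn_j$. The negative part of the logarithm satisfies

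$$\mathbb E_j(\log W^{(j)})_-=\mathbb E_0\big[W^{(j)}(\log W^{(j)})_-\big]\le1/e.$$

Markov's inequality for the positive part, together with (10), gives

$$\frac1S\sum_j\mathbb P_j(W^{(j)}>B)\le\frac{4\kappa n/K+1}{\log B}.$$

If $W^{(j)}\le B$, then $\tau_j=n$. Hence $\mathbb P_j(\widehat J=j,\ W^{(j)}\le B)\le B\,\mathbb P_0(\widehat J=j)$. Averaging over $j$, we conclude that

$$\mathbb P(\widehat J=J)\le\frac{4\kappa n/K+1}{\log B}+\frac BS.$$

Since $S$ is large, $1/\log B+B/S\le1/4$. Comparing with (7),

$$n\ge\frac{K\log B}{16\kappa}=\frac{\log B}{2560\,\varepsilon\log(1+2K^2\varepsilon)}\ge\frac{c\,d\log(1/\beta)}{\varepsilon\log(1+\varepsilon/\beta^2)}.$$

The last step uses $\log B=\lfloor d/2\rfloor(\log K)/8$, the bounds $1/\beta\le K\le61/\beta$, and $\log(1+ax)\le a\log(1+x)$ for $a\ge1$.

**Step 5: the confidence terms.** The term $\beta^2\log(1/\delta)/\varepsilon^2$ follows from Kääriäinen's argument [18]. Take two hypotheses that differ only at a point of mass $\beta$ and are correct elsewhere. Let the label at that point have mean $1/2+\varepsilon/\beta$ or $1/2-\varepsilon/\beta$. The two risks differ by $2\varepsilon$, so a successful learner determines the sign. Each query contributes at most $C\varepsilon^2/\beta^2$ to the KL divergence between the two cases. The Bretagnolle–Huber inequality gives $4\delta\ge\exp(-Cn\varepsilon^2/\beta^2)$, which is the required bound.

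For the term $\log(1/\delta)/\varepsilon$, take the $K$ singleton indicators on $[K]$, with the uniform marginal. In instance $j$, the label at $j$ has mean $K\varepsilon\le1/2$, and all other labels are zero. The singleton at $j$ has risk at most $\beta$, and every other singleton has excess risk $2\varepsilon$.

Consider the run in which every answer is zero. By averaging, some $j$ is returned in this run with probability at most $3/K\le1/4$ and is queried at most $3n/K$ times in expectation. So with probability at least $1/2$ over the learner's randomness, the run does not return $j$ and queries it at most $12n/K$ times. For each such value of the randomness, instance $j$ produces the same run with probability at least

$$(1-K\varepsilon)^{12n/K}\ge e^{-24\varepsilon n}.$$

Therefore $\delta\ge\frac12e^{-24\varepsilon n}$, which gives $n\ge c\log(1/\delta)/\varepsilon$.

The largest of the three lower bounds is $\Omega(\Psi)$. ∎
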